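\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.3in]{geometry}

\def\bx{\vec x}
\def\by{\vec y}
\def\bz{\vec z}
\def\bp{\vec p}
\def\bq{\vec q}
\def\bd{\vec d}
\def\vlo{\underline{v}}
\def\vhi{\overline{v}}
\def\Vlo{\underline{V}}
\def\Vhi{\overline{V}}

\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{corollary}{section}

\title{How Far Apart are the Minimum and Maximum Virtual Valuations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Revealed preference bidding rules confine a bidder's values between a minimum
and a maximum virtual valuation function. Boodaghians and Vetta proposed these
functions as worst-case and best-case measures of welfare. We determine how far
apart they can be for a bidder who eventually drops out of an ascending
item-price auction with $n$ indivisible items. Suppose the price increment and
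the tolerance of the bidding rule sum to at most a $2^{-L}$ fraction of the
largest value certified by her bids, where $L\ge4\log_2 n$. Then the worst-case
ratio between the largest values that the two functions assign to her bids is
$\Theta(1+n/L^2)$. Thus polynomially small increments leave a gap of order
$n/\log^2 n$, and the threshold for a constant gap is $2^{-\Theta(\sqrt n)}$.
The lower bound holds in the clock auction with uniform increments, even if all
bidders are truthful and the bidder in question has a gross substitutes
valuation. In contrast, if increments are proportional to demand and all
bidders obey the rule, then it suffices that the increment and tolerance be
polynomially small in the numbers of items and bidders.
\end{abstract}

\section{Introduction}

One purpose of an ascending auction is to discover what the items are worth to
the bidders. In an idealised auction, this discovery is exact for every bundle
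that receives a bid. Suppose prices rise continuously, and a quasilinear bidder
always demands an optimal bundle until she drops out at time $T$. By the
envelope theorem, her value for the bundle $\bx_t$ demanded at prices $\bp_t$ is
\begin{equation}\label{eq:envelope}
 v(\bx_t)\,=\,\bp_t\cdot\bx_t+\int_t^T\bx_s\cdot d\bp_s\enspace.
\end{equation}
Path integrals of this kind underlie the dynamic auction of
Ausubel~\cite{Aus06}.

To make bids resemble optimal demands, auctions impose activity rules derived
from revealed preference. Ausubel, Cramton and Milgrom~\cite{ACM06} used the
weak axiom ({\sc warp}), and Harsha et al.~\cite{HBP10} the generalised axiom
({\sc garp}). Ausubel and Baranov~\cite{AB20} later characterised the
{\sc garp} rule axiomatically. Boodaghians and Vetta~\cite{BV15} studied
relaxed rules, under which a bid may miss optimality by an additive tolerance
$\epsilon$. They showed how to compute the {\em minimum} and the {\em maximum}
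virtual valuation function consistent with the bids, and proposed to read
worst-case and best-case welfare guarantees from these two functions. Allen and
Rehbeck~\cite{AR20} developed welfare bounds for the same notion of approximate
optimality in consumer data, and proved continuity results as the tolerance
varies.

Such guarantees are informative only when the two functions are close. A real
auction differs from the ideal one by its tolerance $\epsilon$ and by its price
increment $\delta$. Equation~(\ref{eq:envelope}) suggests that the functions
should nearly agree when both are small. We ask how small they must be.

We know of no earlier bounds for this question in terms of the number of items.
The nearest lower bounds concern the allocation. Blumrosen and
Nisan~\cite{BN10} showed that ascending item-price auctions can lose most of
the optimal welfare, and Bousquet et al.~\cite{BCHV16} showed that the
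efficiency of the combinatorial clock auction depends heavily upon its
increment rule. Our concern is the values of the very bundles that a bidder has
bid for, which the ideal auction reveals exactly.

\subsection{Our Results}
We consider $n$ indivisible items with ascending item prices, and a bidder who
eventually drops out. Let $\Vlo$ and $\Vhi$ be the largest values that her
minimum and maximum virtual valuation functions assign to a bundle she bid for.
Suppose that $\epsilon+\delta\le2^{-L}\,\Vlo$, where $L\ge4\log_2n$. Our main
result, Theorem~\ref{thm:main}, is that in the worst case
\[
 \Vhi/\Vlo\,=\,\Theta\!\left(1+\frac{n}{L^2}\right)\enspace.
\]
Moreover, as $n$ grows, the worst-case ratio tends to one exactly when
$L/\sqrt n\to\infty$.

We prove the lower bound in Section~\ref{sec:lower}. There, a gross substitutes
valuation and a much larger monotone valuation produce identical truthful bids.
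Hence no other way of inferring values from the bids can close the gap, and
neither can any activity rule that permits truthful bidding. We also show that,
with $O(\log^2T)$ extra items, truthful rivals can steer the uniform-increment
clock auction along any path of $T$ steps in which each price rises by zero or
one per step. The lower bound therefore applies to this standard auction.

The matching upper bound is proved in Section~\ref{sec:upper}. It holds for
every ascending price path and for arbitrary valuations. Finally, in
Section~\ref{sec:other} we show that the auctioneer can avoid the exponential
requirement. Suppose there are $B$ bidders, all obeying the relaxed rule, and
increments are proportional to demand, as in~\cite{BCHV16}. Then the ratio is
at most $1+18(nB)^{3/2}2^{-L/2}$.

All of these bounds concern the values of an individual bidder, which are the
terms from which the welfare guarantees of~\cite{BV15} are built. They are not
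bounds on the efficiency of the final allocation.

\section{Virtual Valuation Functions in Ascending Auctions}\label{sec:model}
We begin with the model and the main theorem, and then record two elementary
facts.

\subsection{The Valuation Gap}
A bundle is a vector in $\{0,1\}^n$, which we also treat as a set. A
{\em valuation} is a non-negative function $v$ on bundles with $v(\vec0)=0$.
Fix an increment $\delta>0$ and a tolerance $\epsilon\ge0$. A {\em history} is
a sequence of price-bid pairs $(\bp_t,\bx_t)$, $0\le t\le T$, with
\[
 \vec0\,\le\,\bp_t\,\le\,\bp_{t+1}\,\le\,\bp_t+\delta\cdot\vec1
 \quad\text{for }t<T,\qquad\text{and}\qquad\bx_T=\vec0\enspace.
\]
The last condition says that the bidder drops out. Some such condition is
needed, as otherwise the bids need not bound her values from above. We refer to
the passage from round $t$ to round $t+1$ as {\em step} $t$.

A valuation $v$ {\em fits} the history if, for every round $t$ and bundle $\by$,
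\begin{equation}\label{eq:fit}
 v(\bx_t)-\bp_t\cdot\bx_t\,\ge\,0\qquad\text{and}\qquad
 v(\bx_t)-\bp_t\cdot\bx_t\,\ge\,v(\by)-\bp_t\cdot\by-\epsilon\enspace.
\end{equation}
In the language of~\cite{BV15}, $v$ is an individually rational,
$\epsilon$-approximate virtual valuation function. We consider only histories
that some valuation fits; these all pass the relaxed {\sc garp} rule
of~\cite{BV15}. A bidder is {\em truthful} if her own valuation fits with
$\epsilon=0$. She may break ties in any way.

A fitting valuation satisfies $0\le v(\by)\le\bp_T\cdot\by+\epsilon$, and the
conditions~(\ref{eq:fit}) are preserved by pointwise infima and suprema. So
there is a least fitting valuation $\vlo$ and a greatest fitting valuation
$\vhi$. On the bundles bid for, these are the minimum and maximum virtual
valuation functions for the tolerance $\epsilon$. Put
\[
 \Vlo=\max_t\,\vlo(\bx_t)\qquad\text{and}\qquad
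 \Vhi=\max_t\,\vhi(\bx_t)\enspace.
\]
The {\em gap} of the history is $\Vhi/\Vlo$. The history has {\em precision}
$L$ if $\epsilon+\delta\le2^{-L}\,\Vlo$. Let $\rho(n,L)$ be the supremum of the
gap over all $\epsilon$, all $\delta$, and all histories of precision $L$ with
at most $n$ items.

\begin{theorem}\label{thm:main}
For integers $n\ge2$ and $L\ge4\log_2n$, we have
$\rho(n,L)=\Theta(1+n/L^2)$, with absolute implied constants. Along any sequence
of such pairs with $n\to\infty$, we have $\rho(n,L)\to1$ if and only if
$L/\sqrt n\to\infty$.
\end{theorem}
The proof is completed at the end of Section~\ref{sec:upper}.

\subsection{Profits and Price Rises}
The first fact is the discrete form of Equation~(\ref{eq:envelope}).

\begin{lemma}\label{lem:sandwich}
Let $v$ fit a history, and let $u_t=v(\bx_t)-\bp_t\cdot\bx_t$. For $s\le t$,
\[
 (\bp_t-\bp_s)\cdot\bx_t-\epsilon\,\le\,u_s-u_t\,\le\,
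 (\bp_t-\bp_s)\cdot\bx_s+\epsilon\enspace.
\]
\end{lemma}
\begin{proof}
Apply (\ref{eq:fit}) in round $s$ with $\by=\bx_t$, and in round $t$ with
$\by=\bx_s$.\qed
\end{proof}

The second fact is standard. It lets us specify a valuation on the bids alone.

\begin{lemma}\label{lem:extend}
Given a history, let $\varphi_0,\dots,\varphi_T$ satisfy $\varphi_T=0$ and
$\varphi_t-\bp_t\cdot\bx_t\ge\varphi_s-\bp_t\cdot\bx_s$ for all $s$ and $t$.
Then some monotone valuation $w$ with $w(\bx_t)=\varphi_t$ for all $t$ fits the
history with $\epsilon=0$.
\end{lemma}
\begin{proof}
Let $w(\by)=\max\{\varphi_s:\bx_s\subseteq\by\}$. This is well defined and
non-negative because $\bx_T=\vec0$. As prices are non-negative,
$w(\by)-\bp_t\cdot\by\le\varphi_t-\bp_t\cdot\bx_t$ for all $\by$ and $t$. Taking
$\by=\bx_t$ shows that $w(\bx_t)=\varphi_t$; in particular $w(\vec0)=0$. Both
conditions in~(\ref{eq:fit}) follow.\qed
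\end{proof}

\section{A Lower Bound on the Valuation Gap}\label{sec:lower}
The bids leave the values uncertain if the two sides of
Lemma~\ref{lem:sandwich} are far apart for every pair of rounds. We arrange
this by devoting one group of items to each time scale. The superposition of
periodic patterns at geometric scales is a familiar device, for example in
Assouad's embedding theorem~\cite{Ass83}.

\subsection{Two Valuations with the Same Bids}
Take integers $L\ge3$ and $A\ge10$, and let $T=A\cdot2^L$. There are $L+1$
{\em regions}, numbered $0,\dots,L$. Region $j$ contains the items $(j,a)$ for
$0\le a<A$. Its $k$-th {\em slot} consists of the steps $t$ with
$\lfloor t/2^j\rfloor=k$. Prices start at zero and rise as follows.
\begin{itemize}
\item In a region $j<L$, the price of item $(j,k\bmod A)$ rises by one at each
step of slot $k$, and the other prices stay fixed.
\item In region $L$, the price of item $(L,k)$ rises by one at every step from
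the start of slot $k$ onwards.
\end{itemize}
Let $\theta_j=2^j/A$. The bidder wants one item from each region, and item
$(j,a)$ is worth $2^L-a\theta_j$ to her. That is, $v(\by)$ is the sum, over the
regions that $\by$ meets, of the largest worth of an item of $\by$ in that
region. As a sum of unit-demand valuations on disjoint sets of items, $v$ has
the gross substitutes property.

Define the {\em cost} of item $(j,a)$ to be its price plus $a\theta_j$. Regard
buying nothing in a region as a further option, of cost $2^L$. The profit from
any option is then $2^L$ minus its cost. Let $\bx_t$ contain, from each region,
an item of least cost in round $t$ if that cost is below $2^L$, and nothing
otherwise. These bids are truthful.

The costs are easy to track. In a region $j<L$, induction on $k$ shows that in
round $k2^j$ the item $(j,(k+i)\bmod A)$ costs $(k+i)\theta_j$, for $0\le i<A$.
In region $L$, item $(L,a)$ costs $a\theta_L+\max\{0,t-a2^L\}$ in round $t$,
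and buying nothing costs $A\theta_L$. Hence, for every region $j$ and round
$t$, writing $k=\lfloor t/2^j\rfloor$, we have:
\begin{itemize}
\item[(P1)] The best option in region $j$ costs at most $(k+1)\theta_j$.
\item[(P2)] If $\bx_t$ contains an item of region $j$, then its index is $k$ or
$k+1$, taken modulo $A$ when $j<L$.
\end{itemize}
In round $T$ every item costs at least $2^L$, so $\bx_T=\vec0$. Thus we have a
history with $\delta=1$. Its key property is that every bid falls behind the
current bid at a linear rate.

\begin{lemma}\label{lem:regret}
For all $0\le s<t\le T$,
\[
 \bigl(v(\bx_t)-\bp_t\cdot\bx_t\bigr)-\bigl(v(\bx_s)-\bp_t\cdot\bx_s\bigr)
 \,\ge\,(t-s)/8\enspace.
\]
\end{lemma}
\begin{proof}
The left side is a sum of non-negative terms, one for each region. The term for
a region is the cost in round $t$ of the option chosen in round $s$, minus the
cost of the best option in round $t$. It suffices to find one large term.

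If $t=s+1$, use region $0$. In round $s$ the bidder chose item $(0,s\bmod A)$.
In round $t$ it costs $(s+A)/A$, whilst the best option costs $(s+1)/A$. The
difference exceeds $1/8$.

Otherwise, take the largest $j\le L$ with $2^{j+1}\le t-s$. Let
$k=\lfloor s/2^j\rfloor$ and $k'=\lfloor t/2^j\rfloor$, so $k'\ge k+2$. Since
$(k+1)\theta_j<k'\theta_j\le2^L$, (P1) shows that $\bx_s$ contains an item $e$
of region $j$. By (P2), it is the item of slot $k$ or of slot $k+1$. Both slots
are over by round $t$.

Suppose $j<L$. Then $t-s<2^{j+2}$, and so $k'\le k+4$. In round $t$, item $e$
costs at least $(k+A)\theta_j$ and the best option costs at most
$(k+5)\theta_j$. The difference is at least
$(A-5)\theta_j\ge2^{j-1}\ge(t-s)/8$.

Suppose $j=L$. In round $t$ the price of $e$ is at least
$t-(k+1)2^L\ge t-s-2^L\ge(t-s)/2$. So $e$ costs at least $k\theta_L+(t-s)/2$.
The best option costs at most
\[
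 (k'+1)\theta_L\,\le\,k\theta_L+\frac{t-s+2^{L+1}}{A}
 \,\le\,k\theta_L+\frac{t-s}{5}\enspace.
\]
Again the difference exceeds $(t-s)/8$.\qed
\end{proof}

This slack allows us to add a large bonus to the early bids.

\begin{theorem}\label{thm:lower}
For integers $L\ge3$ and $A\ge10$, there is a history with $A(L+1)$ items,
$\epsilon=0$, $\delta=1$ and precision $L$ that is fitted both by a gross
substitutes valuation $v$ and by a monotone valuation $w$, where
\[
 w(\bx_0)\,=\,\left(1+\frac{A}{8(L+1)}\right)\cdot\max_{\by}\,v(\by)\enspace.
\]
Consequently, $\rho(n,L)\ge1+\frac{n}{16(L+1)^2}$ whenever $n\ge10(L+1)$.
\end{theorem}
\begin{proof}
Use the history above, and set $\varphi_t=v(\bx_t)+(T-t)/8$. The hypothesis of
Lemma~\ref{lem:extend} holds for $s<t$ by Lemma~\ref{lem:regret}, and for
$s\ge t$ by truthfulness. We obtain a monotone fitting valuation $w$ with
$w(\bx_0)=v(\bx_0)+A2^L/8$. Furthermore,
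$v(\bx_0)=(L+1)2^L=\max_{\by}v(\by)$.

To check the precision, consider round $t=(A-1)2^L$. In each region $j<L$, the
bidder selects an item of cost $t/A\ge0.9\cdot2^L$, whose price is at least
$t/A-2^j$. By individual rationality,
\begin{equation}\label{eq:bigbid}
 \Vlo\,\ge\,\bp_t\cdot\bx_t\,\ge\,(0.9L-1)\,2^L\,\ge\,2^L\enspace.
\end{equation}
For the final claim, note that $\vlo\le v$ and $\vhi\ge w$, and take
$A=\lfloor n/(L+1)\rfloor$.\qed
\end{proof}

So, when $n\gg L^2$, the maximum function overstates the value of one truthful
bidder by a factor $\Omega(n/L^2)$. The minimum function understates that of
another by the same factor.\footnote{In \cite{BV15} the tolerance may be
negative if every cycle in the bidding graph has positive length. This offers
no escape. Add a worthless item of price zero, and an initial round in which
the bidder asks for it together with $\bx_0$. This creates a cycle of length
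zero, so that $\epsilon=0$ is the optimal tolerance.}

\subsection{Price Paths of the Clock Auction}
So far we have chosen the prices freely. In the {\em uniform clock auction}
they are generated by the bids. There is one copy of each item and prices start
at zero. After each round, every item that received at least two bids rises in
price by $\delta$. The clock stops when there is no such item. It turns out
that this auction can follow any path with the right increments.

\begin{lemma}\label{lem:steer}
Take any price path of $T\ge1$ steps that starts at zero and in which each
price rises by zero or one at each step. Let $K=\lfloor\log_2T\rfloor+1$. The
path can be extended to at most $105K^2$ extra items so that the following
holds. There are truthful rivals with monotone valuations, two for each item of
the extended path, who all drop out in round $T$. In each round $t<T$, they
place at least two bids on every item that rises at step $t$, and no bid on any
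other item. Some item rises at every step.
\end{lemma}
\begin{proof}
Let $D=20K+1$. For each {\em level} $j=0,\dots,K-1$, add five groups of $D$
items, indexed modulo $D$ and initially priced at zero. At step $t$, in each
group of level $j$, the item of index $\lfloor t/2^j\rfloor$ {\em pauses} and
all the others rise by one. Let $\bp_t$ denote the extended price vector. Let
$\by_t$ contain, from each group of level $j$, the item of index
$\lfloor t/2^j\rfloor-1$. Thus $\by_t$ has $5K$ items, and they all rise at
step $t$.

Fix $s<t$, and consider the steps $s,\dots,t-1$. Take an item of $\by_s$ at
level $j$. Each of its pauses lasts at most $2^j$ steps and is preceded, within
this period, by its own run of at least $(D-2)2^j$ rises. So the item pauses in
at most a $1/(D-1)=1/(20K)$ fraction of the steps. Hence
\begin{equation}\label{eq:timer1}
 (\bp_t-\bp_s)\cdot\by_s\,\ge\,\left(5K-\tfrac14\right)(t-s)\enspace.
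\end{equation}
Next, choose the level $j$ with $2^{j+1}-1\le t-s<2^{j+2}-1$, and let
$k=\lfloor t/2^j\rfloor$. The steps $(k-1)2^j,\dots,k2^j-1$ all lie in the
period. The five items of $\by_t$ at level $j$ pause during these
$2^j\ge(t-s)/4$ steps. Hence
\begin{equation}\label{eq:timer2}
 (\bp_t-\bp_s)\cdot\by_t\,\le\,\left(5K-\tfrac54\right)(t-s)\enspace.
\end{equation}

For each item $i$, original or extra, create two identical rivals. In a round
$t<T$ they bid for $\bz_t=\by_t\cup\{i\}$ if $i$ rises at step $t$, and for
$\bz_t=\by_t$ otherwise. Finally, $\bz_T=\vec0$. These bids have the required
pattern. The price of $i$ rises by at most one per step. So, with
$\beta=5K-\frac14$, Inequalities (\ref{eq:timer1}) and (\ref{eq:timer2}) give
\[
 (\bp_t-\bp_s)\cdot\bz_t\,\le\,\beta\,(t-s)\,\le\,(\bp_t-\bp_s)\cdot\bz_s
 \qquad\text{for all }s<t\le T\enspace.
\]
This is precisely the hypothesis of Lemma~\ref{lem:extend} for the bids $\bz_t$
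and the numbers $\varphi_t=\bp_t\cdot\bz_t+\beta(T-t)$. Thus the bids are
truthful for a monotone valuation.\qed
\end{proof}

\begin{theorem}\label{thm:clock}
Let $L\ge\log_2n$ be an integer with $n\ge840(L+1)^2$. There is a run of the
uniform clock auction, with at most $n$ items and at most $2n+1$ truthful
bidders with monotone valuations, in which a gross substitutes bidder has a
history with $\epsilon=0$, precision $L$ and gap at least
$1+\frac{n}{32(L+1)^2}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:steer} to the path of Theorem~\ref{thm:lower} with
$A=\lfloor n/(2L+2)\rfloor$. As $A\le2^L$, we have $K\le2L+1$. So there are at
most $420(L+1)^2\le n/2$ extra items. Let them be worthless under $v$ and $w$;
both valuations still fit. Our bidder adds at most one bid to each item.
Therefore an item receives two or more bids exactly when the path requires it
to rise, and the clock stops in round $T$.\qed
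\end{proof}

In this example the tolerance is zero and the gap is caused by the increment.
Under a relaxed rule, the gap survives however small the increment is made.

\begin{corollary}\label{cor:fine}
Let $n$ and $L$ be as in Theorem~\ref{thm:clock}, let $\epsilon=n$, and let
$\delta=1/q$ for any integer $q\ge1$. There is a run of the uniform clock
auction with at most $n$ items in which every bidder's history is fitted by
some valuation, and one history has precision $L-\log_2(n+1)$ and gap at least
$\frac{n}{64(L+1)^2}$.
\end{corollary}
\begin{proof}
In the run of Theorem~\ref{thm:clock}, let everyone make each bid $q$ times
while the clock advances by $1/q$. The price of a bundle now exceeds its price
in the corresponding original round by between $0$ and $n$. Add $n$ to the
value of every non-empty bundle, in $v$, in $w$ and in each rival's valuation.
All bids before the last round are non-empty, so the new valuations fit with
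tolerance $n$. Inequality~(\ref{eq:bigbid}) still holds. Finally,
$\Vhi\ge w(\bx_0)$ and $\Vlo\le v(\bx_0)+n\le2v(\bx_0)$.\qed
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}
We now show that no ascending history is substantially worse.

\begin{theorem}\label{thm:upper}
For every $\gamma>0$ there is a constant $C_\gamma$ with the following
property. Let $v$ and $w$ fit a history with $n\ge2$ items. Suppose that
$V\ge\max_tv(\bx_t)$ and $\epsilon+\delta\le2^{-L}V$, where $L\ge4\log_2n$.
Then, for every round $t$,
\[
 w(\bx_t)\,\le\,(1+\gamma)\,v(\bx_t)+C_\gamma\cdot\frac{n}{L^2}\cdot V\enspace.
\]
\end{theorem}

Here is the idea. If $w$ is much larger than $v$ then, by
Lemma~\ref{lem:sandwich}, the price of a typical bid rises slowly before the
bid is made and quickly afterwards. This must happen on each of $\Omega(L)$
time scales. But the price of a single item can accelerate on many scales at
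once only rarely. Moreover, a bid contains few expensive items, because its
total price is at most $V$. Together, these facts force the number of items to
be large.

\subsection{Steep Nodes}
We first bound how often one price can accelerate. Fix an integer $m\ge6$, and
set
\[
 b=2m^2\qquad\text{and}\qquad\kappa=\frac1{2mb}\enspace.
\]
Consider a complete $b$-ary tree with non-negative labels $f$, where the label
of each internal node is the average of the labels of its children. For
$\lambda>0$, call an internal node {\em $\lambda$-steep} if it has a child with
label at least $\lambda$ and a child with label at most $(1-\frac1m)\lambda$.
The next lemma is in the spirit of Dubins' upcrossing inequality for
non-negative martingales~\cite{Dub62}. We write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem:steep}
Let $S$ be the number of $\lambda$-steep nodes on the path from the root $Q$ to
a uniformly random leaf. For every real $r\ge0$,
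\[
 \mathbb E\,(S-r)^+\,\le\,\frac{2f(Q)}{\kappa\lambda}\cdot e^{-\kappa r}\enspace.
\]
\end{lemma}
\begin{proof}
Let $\lambda'=(1-\frac1{2m})\lambda$ and $\psi(I)=\min\{f(I),\lambda'\}$. Write
$\bar\psi(I)$ for the average of $\psi$ over the children of $I$. By concavity,
$\bar\psi(I)\le\psi(I)$. If $I$ is steep, then its large child gives
$\bar\psi(I)\le f(I)-\kappa\lambda$, and its small child gives
$\bar\psi(I)\le\lambda'-\kappa\lambda$. So, at a steep node,
\begin{equation}\label{eq:drop}
 \bar\psi(I)\,\le\,\psi(I)-\kappa\lambda\,\le\,(1-\kappa)\,\psi(I)\enspace.
\end{equation}
We claim that $\mathbb E\,(S-r)^+\le(1-\kappa)^r\psi(Q)/(\kappa\lambda)$ for all
integers $r\ge0$. We use induction on the height; the claim is trivial for a
leaf. Applying it to the children of $Q$ bounds $\mathbb E\,(S-r)^+$ by
\[
 \begin{cases}
 (1-\kappa)^{r}\,\bar\psi(Q)/(\kappa\lambda)&\text{if $Q$ is not steep,}\\
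 (1-\kappa)^{r-1}\,\bar\psi(Q)/(\kappa\lambda)&\text{if $Q$ is steep and $r\ge1$,}\\
 1+\bar\psi(Q)/(\kappa\lambda)&\text{if $Q$ is steep and $r=0$.}
 \end{cases}
\]
The claim follows from concavity in the first case and from~(\ref{eq:drop}) in
the others. For real $r$, use $\psi(Q)\le f(Q)$ and
$(1-\kappa)^{\lfloor r\rfloor}\le2e^{-\kappa r}$.\qed
\end{proof}

\subsection{Comparing Two Virtual Valuation Functions}
Let $v$ and $w$ fit a history, with profits $u_t=v(\bx_t)-\bp_t\cdot\bx_t$ and
$u'_t=w(\bx_t)-\bp_t\cdot\bx_t$. Let $V>0$ satisfy $V\ge\max_tv(\bx_t)$.

\begin{lemma}\label{lem:compare}
Let $H\ge1$ be an integer, and set $M=2mn^2H$ and $N=Mb^H$. Then
\[
 u'_0\,\le\,\frac{m(m+1)}{(m-5)(m-1)}
 \left(u_0+2N(n\delta+\epsilon)+\frac{10\,m\,n\,V}{\kappa^2H^2}\right)\enspace.
\]
\end{lemma}
\begin{proof}
Write $U=u'_0$ and $\tau=U/N$. We may assume that $\tau\ge n\delta+2\epsilon$,
as otherwise the bound is immediate.

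\medskip\noindent{\em Checkpoints.}
For $0\le k\le N$, let $t_k$ be the first round $t$ with $u'_t\le U-k\tau$. It
exists because $u'_T=0$, and $0=t_0\le t_1\le\dots\le t_N$. By
Lemma~\ref{lem:sandwich}, $u'_t$ falls by at most $n\delta+\epsilon$ per step.
Hence $u'_{t_k}\ge U-k\tau-n\delta-\epsilon$. Put $\bq_k=\bp_{t_k}$ and
$\by_k=\bx_{t_k}$. Lemma~\ref{lem:sandwich}, applied to $w$, gives
\begin{equation}\label{eq:future}
 (\bq_l-\bq_k)\cdot\by_k\,\ge\,(l-k)\tau-n\delta-2\epsilon
 \,\ge\,(l-k-1)\,\tau\qquad\text{for }k<l\enspace.
\end{equation}
For $0\le k<N$, let $\nu_k=u_{t_k}-u_{t_{k+1}}+\epsilon$. For an interval $I$ of
integers, write $\nu(I)=\sum_{k\in I}\nu_k$. Lemma~\ref{lem:sandwich}, applied
to $v$, shows that $\nu_k\ge0$ and that
\begin{equation}\label{eq:past}
 (\bq_l-\bq_k)\cdot\by_l\,\le\,\nu([k,l))\qquad\text{for }k<l\enspace.
\end{equation}
By individual rationality, $\nu([0,N))\le u_0+N\epsilon$.

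\medskip\noindent{\em A forest.}
Split $[0,N)$ into $M$ equal intervals, called {\em roots}. Split each root
recursively into $b$ equal intervals. This yields $M$ complete $b$-ary trees of
height $H$, with leaves $0,\dots,N-1$. For an item $i$ and any interval
$I=[k,l)$, define
\[
 \pi_i(I)=q_{k,i}\,,\qquad\Delta_i(I)=q_{l,i}-q_{k,i}\,,\qquad
 f_i(I)=\frac{\Delta_i(I)}{\tau\,|I|}\enspace.
\]
For each item $i$, the labels $f_i$ meet the conditions of
Lemma~\ref{lem:steep}.

Let $\omega=V/(nH)$. Discard a root $Q$, with its tree, if some item $i$ has
$\pi_i(Q)\le V$ and $\Delta_i(Q)>\omega$. As prices ascend, one item causes at
most $nH+1\le2nH$ discards. So at most $2n^2H=M/m$ roots are discarded. The
other roots, and their leaves, are {\em kept}.

Let $S_{i,\lambda}(k)$ be the number of ancestors of the leaf $k$ that are
$\lambda$-steep for $f_i$. With $\lambda_0=1/(mn)$, we will bound from both
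sides the quantity
\[
 Z\,=\,\frac1N\sum_{k\text{ kept}}\ \sum_{i\in\by_k}\
 \int_{\lambda_0}^1S_{i,\lambda}(k)\,d\lambda\enspace.
\]

\medskip\noindent{\em A lower bound on $Z$.}
Call a non-root node $J$ {\em central} if it has at least $m$ siblings on each
side. A $1-\frac1m$ fraction of the children of any node are central. For a
central node $J$, let $J^-$ be the union of the $m$ siblings immediately before
it. Let $J^+$ be the union of $J$ and the $m-1$ siblings immediately after it.

Take a leaf $k\in J$, and write $J^-=[a',a)$ and $J^+=[a,l)$. Then $a\le k$ and
$l-k-1\ge(m-1)|J|$. Apply (\ref{eq:future}) to the pair $(k,l)$, and
(\ref{eq:past}) to the pair $(a',k)$. Since prices ascend, we obtain
\begin{equation}\label{eq:speeds}
 \sum_{i\in\by_k}f_i(J^+)\,\ge\,1-\frac1m\qquad\text{and}\qquad
 \sum_{i\in\by_k}f_i(J^-)\,\le\,\frac{\nu(J^-\cup J)}{m\,\tau\,|J|}\enspace.
\end{equation}
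Both $f_i(J^+)$ and $f_i(J^-)$ are averages of labels of children of the parent
of $J$. So this parent is $\lambda$-steep for $f_i$ whenever
$\frac m{m-1}f_i(J^-)\le\lambda\le f_i(J^+)$. The set of such $\lambda$ in
$[\lambda_0,1]$ has measure at least
\[
 \min\{f_i(J^+),1\}-\frac m{m-1}\,f_i(J^-)-\lambda_0\enspace.
\]
Sum this over $i\in\by_k$, using (\ref{eq:speeds}) and the fact that
$\sum_i\min\{z_i,1\}\ge\min\{\sum_iz_i,1\}$ for non-negative $z_i$. We find
that the parent of $J$ contributes at least
\[
 1-\frac2m-\frac{\nu(J^-\cup J)}{(m-1)\,\tau\,|J|}
\]
to $\sum_{i\in\by_k}\int_{\lambda_0}^1S_{i,\lambda}(k)\,d\lambda$.

Now fix one of the $H$ possible depths of $J$. At least a $1-\frac2m$ fraction
of all leaves are kept and lie in a central node of that depth. Each index
belongs to $J^-\cup J$ for at most $m+1$ such nodes $J$. Summing over the
leaves and then the depths, and recalling that $N\tau=U$, we get
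\begin{equation}\label{eq:Zlow}
 Z\,\ge\,H\left(1-\frac4m-\frac{m+1}{m-1}\cdot\frac{u_0+N\epsilon}{U}\right)
 \enspace.
\end{equation}

\medskip\noindent{\em An upper bound on $Z$.}
Within a root $Q$, we give each item an allowance proportional to its price:
\[
 r_{i,\lambda}(Q)\,=\,\frac{H\,\pi_i(Q)}{2mV\sqrt\lambda}\enspace.
\]
For a leaf $k\in Q$, individual rationality gives
$\sum_{i\in\by_k}\pi_i(Q)\le\bq_k\cdot\by_k\le V$. So every $i\in\by_k$ has
$\pi_i(Q)\le V$, and
\[
 \sum_{i\in\by_k}\int_{\lambda_0}^1r_{i,\lambda}(Q)\,d\lambda\,\le\,\frac Hm
 \enspace.
\]
Let $\mathcal Q_i$ be the set of kept roots $Q$ with $\pi_i(Q)\le V$. In the
definition of $Z$, use $S\le r+(S-r)^+$. For a leaf of $Q$, extend the sum of
the terms $(S-r)^+$ from the items of $\by_k$ to all items $i$ with
$Q\in\mathcal Q_i$. Then apply Lemma~\ref{lem:steep} to each such item in each
tree. As $f_i(Q)=M\Delta_i(Q)/U$, this gives
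\[
 Z\,\le\,\frac Hm+\frac2{\kappa U}\sum_{i=1}^n\int_{\lambda_0}^1\
 \sum_{Q\in\mathcal Q_i}\Delta_i(Q)\,e^{-\alpha_\lambda\pi_i(Q)}\
 \frac{d\lambda}{\lambda}\,,\qquad\text{where }
 \alpha_\lambda=\frac{\kappa H}{2mV\sqrt\lambda}\enspace.
\]
For a fixed item $i$, the price intervals $[\pi_i(Q),\pi_i(Q)+\Delta_i(Q))$ with
$Q\in\mathcal Q_i$ are disjoint, and each has length at most $\omega$. Therefore
\[
 \sum_{Q\in\mathcal Q_i}\Delta_i(Q)\,e^{-\alpha_\lambda\pi_i(Q)}
 \,\le\,\int_0^\infty e^{-\alpha_\lambda(z-\omega)^+}dz
 \,=\,\omega+\frac1{\alpha_\lambda}\enspace.
\]
Furthermore,
\[
 \int_{\lambda_0}^1\left(\omega+\frac1{\alpha_\lambda}\right)\frac{d\lambda}\lambda
 \,\le\,\frac{V\ln(mn)}{nH}+\frac{4mV}{\kappa H}
 \,\le\,\frac{5mV}{\kappa H}\enspace.
\]
Hence
\begin{equation}\label{eq:Zhigh}
 Z\,\le\,\frac Hm+\frac{10\,m\,n\,V}{\kappa^2HU}\enspace.
\end{equation}

Finally, combine (\ref{eq:Zlow}) with (\ref{eq:Zhigh}) and multiply by $U/H$.
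This yields
\[
 \left(1-\frac5m\right)U\,\le\,\frac{m+1}{m-1}\,(u_0+N\epsilon)
 +\frac{10\,m\,n\,V}{\kappa^2H^2}\enspace,
\]
which implies the lemma.\qed
\end{proof}

It remains to choose the parameters.

\begin{proof}[of Theorem~\ref{thm:upper}]
Deleting the rounds before $t$ preserves the hypotheses, so we may assume that
$t=0$. Choose $m\ge6$, depending only upon $\gamma$, such that
$\frac{m(m+1)}{(m-5)(m-1)}\le1+\gamma$. Let $H=\lceil L/(4\log_2b)\rceil$. Then
$H\le L$ and $b^H\le b\,2^{L/4}$. Also $n^2\le2^{L/2}$. Thus
\[
 N(n\delta+\epsilon)\,\le\,2mn^2Hb^H\cdot n\,2^{-L}V
 \,\le\,2mb\cdot L\,2^{-L/4}\cdot nV\enspace.
\]
So the last two terms in the bracket of Lemma~\ref{lem:compare} are
$O(nV/L^2)$, with a constant depending only upon $\gamma$. Hence
$u'_0\le(1+\gamma)u_0+C_\gamma nV/L^2$. Adding $\bp_0\cdot\bx_0\ge0$ to both
sides proves the theorem.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
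Apply Theorem~\ref{thm:upper} with $v=\vlo$, $w=\vhi$ and $V=\Vlo$, adding
worthless items if there are fewer than $n$. It gives
$\rho(n,L)\le1+\gamma+C_\gamma n/L^2$ for every $\gamma>0$. Taking $\gamma=1$
yields the upper bound. Letting $\gamma$ be arbitrarily small shows that
$\rho(n,L)\to1$ if $L/\sqrt n\to\infty$.

If $n\ge10(L+1)$, the lower bound is Theorem~\ref{thm:lower}. Otherwise $n/L^2$
is bounded, and the trivial inequality $\rho(n,L)\ge1$ suffices. Lastly, suppose
$n\to\infty$ and $L=O(\sqrt n)$ along a subsequence. Then eventually
$n\ge10(L+1)$, and Theorem~\ref{thm:lower} keeps $\rho(n,L)$ bounded away from
one along that subsequence.\qed
\end{proof}

We have not determined the exact rate at which $\rho(n,L)$ approaches one when
$L\gg\sqrt n$.

\section{An Alternative Price Increment Rule}\label{sec:other}
Theorem~\ref{thm:clock} applies under any activity rule that permits truthful
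bidding. It does, however, rely upon the way prices are updated. Bousquet et
al.~\cite{BCHV16} raise each price in proportion to the number of bids on the
item, even if that number is one. Let there be $B$ bidders, with bids
$\bx^1_t,\dots,\bx^B_t$ in round $t$. Scaled so that the largest possible
increment is $\delta$, their rule is
\begin{equation}\label{eq:prop}
 \bp_{t+1}\,=\,\bp_t+\delta\,\bz_t\,,\qquad\text{where }
 \bz_t=\frac1B\sum_{j=1}^B\bx^j_t\enspace.
\end{equation}
They introduced it to improve the allocation. We show that it also closes the
valuation gap at a polynomial rate. The proof uses the telescoping identity
familiar from subgradient methods; see Abernethy et al.~\cite{ALT16} for that
view of iterative auctions.

\begin{theorem}\label{thm:prop}
Suppose that prices follow (\ref{eq:prop}), and that every bidder $j$ obeys the
relaxed {\sc warp} rule: $(\bp_t-\bp_s)\cdot(\bx^j_s-\bx^j_t)\ge-2\epsilon$ for
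all $s<t$. Take a bidder who drops out and whose history has precision $L\ge0$.
Then, for each of her bids $\bx_t$,
\[
 \vhi(\bx_t)-\vlo(\bx_t)\,\le\,18\,(nB)^{3/2}\,2^{-L/2}\,\Vlo\enspace.
\]
\end{theorem}
\begin{proof}
Write $V=\Vlo$ and $g_t=\vhi(\bx_t)-\vlo(\bx_t)$. By renumbering the rounds, it
suffices to bound $g_0$. Let $T$ be the first round from then on in which her
bid is empty, so $g_T=0$. In each earlier round she bids for an item of price at
most $V$, and this price then rises by at least $\delta/B$. Hence
$T\le n(BV/\delta+1)\le2nBV/\delta$.

For $s<t$, Lemma~\ref{lem:sandwich} gives
$g_s-g_t\le(\bp_t-\bp_s)\cdot(\bx_s-\bx_t)+2\epsilon$. The corresponding
expression for each other bidder is non-negative, by the relaxed {\sc warp}
rule. So we have both
\begin{align}
 g_s-g_t&\,\le\,n\delta\,(t-s)+2\epsilon\enspace,\label{eq:g1}\\
 g_s-g_t&\,\le\,B\bigl((\bp_t-\bp_s)\cdot(\bz_s-\bz_t)+2\epsilon\bigr)
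 \enspace.\label{eq:g2}
\end{align}
Let $X=\sqrt{nB}\,2^{-L/2}V$ and $h=\lceil X/\delta\rceil$. As
$X\ge\epsilon+\delta$, we have $X\le\delta h\le2X$. If $h>T$, then
(\ref{eq:g1}) gives $g_0\le4nX$, as required. So assume that $h\le T$.

Put $\bd_t=\bp_{t+h}-\bp_t$, defining $\bp_{T+1}$ by (\ref{eq:prop}). Then
$\bd_t-\bd_{t+1}=\delta(\bz_t-\bz_{t+h})$. So, in the Euclidean norm,
\[
 2\delta\,\bd_t\cdot(\bz_t-\bz_{t+h})
 \,=\,\|\bd_t\|^2-\|\bd_{t+1}\|^2+\|\bd_t-\bd_{t+1}\|^2\enspace.
\]
Here $\|\bd_0\|^2\le n\delta^2h^2$ and $\|\bd_t-\bd_{t+1}\|^2\le n\delta^2$.
Summing (\ref{eq:g2}) therefore gives
\[
 \sum_{t=0}^{T-h}(g_t-g_{t+h})\,\le\,
 B\left(\frac{n\delta}2\,(h^2+T)+2\epsilon T\right)\enspace.
\]
The left side equals $\sum_{t=0}^{h-1}g_t-\sum_{t=T-h+1}^{T}g_t$. By
(\ref{eq:g1}), this is at least $h(g_0-2n\delta h-4\epsilon)$. As $T/h\ge1$, we
conclude that
\[
 g_0\,\le\,3nB\,\delta h+6nB\,(\epsilon+\delta)\,\frac Th
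 \,\le\,6nBX+6nB\cdot\frac{2X^2}{\delta h}\,\le\,18\,nBX\enspace.
\]
This is the stated bound.\qed
\end{proof}

Thus, with polynomially many bidders, precision $O(\log n)$ makes the
worst-case and best-case values agree to within a factor $1+o(1)$ under
proportional increments. Under uniform increments, Theorem~\ref{thm:clock}
shows that even a constant factor requires precision $\Omega(\sqrt n)$.

\begin{thebibliography}{99}

\bibitem{ALT16} J. Abernethy, S. Lahaie and M. Telgarsky.
Rate of price discovery in iterative combinatorial auctions.
arXiv:1511.06017, 2015.

\bibitem{AR20} R. Allen and J. Rehbeck.
Counterfactual and welfare analysis with an approximate model.
arXiv:2009.03379, 2020.

\bibitem{Ass83} P. Assouad.
Plongements lipschitziens dans $\mathbb R^n$.
{\em Bulletin de la Soci\'et\'e Math\'ematique de France}, 111:429--448, 1983.

\bibitem{Aus06} L. Ausubel.
An efficient dynamic auction for heterogeneous commodities.
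{\em American Economic Review}, 96(3):602--629, 2006.

\bibitem{AB20} L. Ausubel and O. Baranov.
Revealed preference and activity rules in dynamic auctions.
{\em International Economic Review}, 61(2):471--502, 2020.

\bibitem{ACM06} L. Ausubel, P. Cramton and P. Milgrom.
The clock-proxy auction: a practical combinatorial auction design.
In {\em Combinatorial Auctions}, MIT Press, 2006.

\bibitem{BN10} L. Blumrosen and N. Nisan.
Informational limitations of ascending combinatorial auctions.
{\em Journal of Economic Theory}, 145:1203--1223, 2010.

\bibitem{BV15} S. Boodaghians and A. Vetta.
The combinatorial world (of auctions) according to GARP.
arXiv:1505.00508, 2015.

\bibitem{BCHV16} N. Bousquet, Y. Cai, C. Hunkenschr\"oder and A. Vetta.
On the economic efficiency of the combinatorial clock auction.
In {\em Proceedings of SODA}, 2016. arXiv:1507.06495.

\bibitem{Dub62} L. Dubins.
Rises and upcrossings of nonnegative martingales.
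{\em Illinois Journal of Mathematics}, 6:226--241, 1962.

\bibitem{HBP10} P. Harsha, C. Barnhart, D. Parkes and H. Zhang.
Strong activity rules for iterative combinatorial auctions.
{\em Computers \& Operations Research}, 37(7):1271--1284, 2010.

\end{thebibliography}
\end{document}
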